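# ON THE FASTEST CONVERGENCE OF THE LEARNING PROCESS IN A ZERO-SUM TWO-PERSON GAME WITH A COMPLETELY MIXED EQUILIBRIUM

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction

Let Γ be the zero-sum game in which player II pays $a_{ij}$ to player I, where $A=\|a_{ij}\|$ is a real $m\times n$ matrix. Choose any initial vectors $V(0)\in\mathbb R^m$ and $U(0)\in\mathbb R^n$. At the $k$-th play let $i_k$ and $j_k$ be indices of largest components of $V(k-1)$ and $U(k-1)$, and put

$$V_i(k)=V_i(k-1)+a_{ij_k},\qquad U_j(k)=U_j(k-1)-a_{i_kj}. \tag{1.1}$$

**Definition 1.1.** The sequence $(i_k,j_k)$ is a *learning process*, or fictitious play. It is *lexicographic* if each player settles ties by a fixed ranking of his strategies. It is *tie-free* if the largest components are always unique. Thus a tie-free process is lexicographic for every ranking.

If $x^k$ and $y^k$ are the frequencies of the strategies in the first $k$ plays, the error of the process is the duality gap

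$$D(k)=\max_i\,(Ay^k)_i-\min_j\,(x^kA)_j . \tag{1.2}$$

Robinson [1] proved that $D(k)\to0$, and Karlin [2] conjectured that $D(k)=O(k^{-1/2})$. Slower processes were found by Daskalakis and Pan [3] using ties. Wang [4] and Abernethy, Lazarsfeld and Wibisono [5] found slower processes with no ties after the first play. Abernethy, Lai and Wibisono [6] proved Karlin's bound for lexicographic processes in positive diagonal games, and showed that for the identity matrix it cannot be improved.

Our question comes from § 5 of Miyasawa's paper [7] on 2 × 2 games. There a player changes strategy when a cumulative payoff difference has passed zero, and Miyasawa records the amounts by which it overshoots. His formula (5.48) expresses the growth of a run from one cycle to the next as a positive combination of these overshoots. This growth is an integer, so it is at least 1 unless the overshoots all vanish. In a tie-free process the runs therefore lengthen linearly, and the error is of order $k^{-1/2}$, whatever real numbers the payoffs are.

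In larger games this argument is lost, and we ask: *can the overshoots stay positive and yet die out, so that a process which cycles forever converges faster than $k^{-1/2}$? If so, how fast?*

We answer this for games with a completely mixed equilibrium and no pure one, played lexicographically from arbitrary initial vectors. The answer depends on the arithmetic of the payoffs. **Among such games with payoffs in a given real number field of degree $r$, the fastest possible rate is exactly $k^{-r/(r+1)}$.** With rational payoffs Karlin's rate can never be beaten. With payoffs in $\mathbb Q(\sqrt2)$ the rate $k^{-2/3}$ occurs, and nothing faster does. We know of no earlier example in this setting with error $o(k^{-1/2})$.

## § 2. The possible rates of a learning process

We write $f\asymp g$ when $f/g$ eventually lies between two positive constants. The letters $c$ and $C$ denote positive constants which may change from line to line. A real number field is a subfield of $\mathbb R$ of finite degree over $\mathbb Q$.

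**THEOREM 1.** *Suppose that Γ has no pure equilibrium point, and that it has either a completely mixed equilibrium or only one equilibrium. Then for every lexicographic learning process:*

(a) *$kD(k)\to\infty$;*

(b) *if the payoffs lie in a real number field of degree $r\ge1$, then $D(k)\ge c\,k^{-r/(r+1)}$ for some $c>0$ and all large $k$.*

**THEOREM 2.** *Let $K$ be a real number field of degree $r\ge2$, and let $s\ge1$ be an integer. There is a skew-symmetric matrix over $K$, having a completely mixed equilibrium and no pure one, together with initial vectors $V(0)=U(0)$ over $K$, such that the learning process is tie-free and*

$$D(k)\asymp k^{-(r+s-1)/(r+2s-1)} . \tag{2.1}$$

Taking $s=1$ shows that Theorem 1(b) is sharp for every field other than $\mathbb Q$. For $\mathbb Q$ it is sharp by [6]. Taking $s=b-a$ and $r=2a-b+1$ gives the rate $k^{-a/b}$ for every rational $a/b$ strictly between $1/2$ and $1$. By Theorem 1(a), the rate $1/k$ does not occur.

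We make three remarks before the proofs.

1. Theorem 1 needs a hypothesis on ties. In Miyasawa's "special" process a player switches at every tie. In matching pennies, started at $(1,2)$, this gives a cycle of period 8 and $D(k)=O(1/k)$.

2. The initial vectors in Theorem 2 can be replaced by an opening move, as in [4] and [5]. Add a strategy $0$ with $a_{00}=0$ and $a_{g0}=-a_{0g}=V_g(0)+C$, where the integer $C$ is so large that $0$ is strictly dominated. If both players start from zero vectors and open with $0$, the process of Theorem 2 follows and (2.1) still holds. The new strategy is of course unused in equilibrium.

3. The games of Theorem 2 are large and specially built, and so are their initial vectors. We do not claim that their equilibria are unique, or that the rate survives a perturbation.

Theorem 1 is proved in § 3. The difficulty in Theorem 2 is that $kD(k)$ must rise in very small steps, while the lengths of the runs, which govern it, are integers. In § 4 we find algebraic integers which make up the difference, and show that a reversible recursion produces them. In § 5 we make best replies carry out one step of a computation with no overshoot at all. In § 6 we assemble a game which computes its own corrections while it is being played.

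## § 3. Proof of Theorem 1

We follow the plan used for the identity matrix in [6], with Liouville's inequality in place of integrality. Put

$$H(k)=\max V(k)+\max U(k)=kD(k)+O(1). \tag{3.1}$$

Adding a constant to $V(0)$, we may assume $H(0)\ge1$.

A play of $(i,j)$ leaves $V_i+U_j$ unchanged. Hence $H$ never decreases. It increases only when the pair changes, and then by a bounded amount. If it does not increase, both old strategies are still best replies, so each player keeps his strategy or moves up his ranking. Consequently *$H$ increases strictly between two different runs of the same pair*, a run being a maximal sequence of equal plays.

Suppose that the plays $k+1,\dots,k+f$ all use $(i,j)$. We claim that

$$f\le C\,H(k+f). \tag{3.2}$$

**Case I: there is a completely mixed equilibrium $(x^*,y^*)$.** Then $x^*\cdot V+y^*\cdot U$ is constant. So any two components of $V$, and any two of $U$, differ by at most $CH$. Since $(i,j)$ is not an equilibrium, column $j$ or row $i$ is not constant. One of these differences therefore changes by at least $cf$, which gives (3.2).

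**Case II: the equilibrium $(x^*,y^*)$ is unique.** The right side of (1.2) is a convex piecewise affine function on a polytope, and vanishes only at $(x^*,y^*)$. It is therefore at least $c$ times the distance to this point. Hence $|k(x^k,y^k)-k(x^*,y^*)|\le CH(k)$. Comparing $k$ with $k+f$ gives (3.2), since $(x^*,y^*)$ is not pure.

In particular every run is finite. Divide the runs into consecutive groups of $mn+1$, and let a group occupy the plays $k_1+1,\dots,k_2$. Then $k_2-k_1\le CH(k_2)$. Two runs of the group use the same pair $(i,j)$. The increase $\eta$ of $H$ between them is positive. It equals the increase of $V_i+U_j$, so it is a combination of the payoffs with integer coefficients of size at most $CH(k_2)$.

If $H$ were bounded, $\eta$ would range over a finite set of positive numbers, and $H$ would be unbounded after all. This proves (a).

In (b), a fixed integer multiple of $\eta$ is a nonzero algebraic integer. The product of its $r$ conjugates has modulus at least 1, so $\eta\ge cH(k_2)^{-(r-1)}$. Therefore

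$$H(k_2)^{r+1}-H(k_1)^{r+1}\ge H(k_2)^r\eta\ge c\,(k_2-k_1).$$

Summing gives $H(k)\ge ck^{1/(r+1)}$ at the ends of the groups. Within a group $H$ changes by a bounded amount, so (b) follows from (3.1). Q.E.D.

## § 4. A sequence with small second differences

Fix $K$ and $s$ as in Theorem 2. Let $\mathcal O$ be the ring of integers of $K$, with integral basis $\omega_1,\dots,\omega_r$. An element $F\in K$ is both a real number and a vector of coordinates, and $\|F\|$ denotes the largest modulus of its coordinates. This is comparable with the largest modulus of its conjugates. We use the same norm on $\mathbb Z^d$.

**Definition 4.1.** A map between integer vectors is *simple* if finitely many tests $\varphi\ge0$ select one of finitely many formulas for it, all the functions $\varphi$ and all the formulas being affine with integer coefficients.

A composition of simple maps is simple.

**Lemma 4.1.** *There are units $1>F_1>F_2>\cdots>0$ of $\mathcal O$ such that the ratios $F_{i+1}/F_i$ lie in a finite set and*

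$$\|F_i\|^{r-1}\asymp F_i^{-1}\asymp\|F_i^{-1}\| .$$

*The ratio $F_{i+1}/F_i$, and for $i\ge2$ the ratio $F_{i-1}/F_i$, are simple functions of $F_i$.*

**Proof of Lemma 4.1:** Put $F_0=1$. Among the units in $(0,F_i)$ take those for which $\|\cdot\|$ is least, and let $F_{i+1}$ be the smallest of them.

By Dirichlet's unit theorem, the logarithms of the moduli of the conjugates of units form a full lattice in the space of vectors having sum zero and equal entries at complex conjugate embeddings. So for each $\lambda\in(0,1]$ there is a unit in $(0,\lambda)$ whose conjugates have modulus at most $C\lambda^{-1/(r-1)}$. Thus

$$\|F_{i+1}\|\le CF_i^{-1/(r-1)}\le CF_{i+1}^{-1/(r-1)} .$$

The other $r-1$ conjugates of $F_{i+1}$ have a product of modulus $1/F_{i+1}$. It follows that $F_{i+1}\ge cF_i$, and that each of these conjugates has modulus $\asymp F_{i+1}^{-1/(r-1)}$. This gives the estimates. It also shows that the ratios are algebraic integers with bounded conjugates, so they are finite in number.

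For $i\ge1$ the construction gives $\|F_i\|<\|F_{i+1}\|$, and $F_i$ is the smallest positive unit $F$ with $\|F\|<\|F_{i+1}\|$. Both neighbours of a term are therefore found by comparing $\|\cdot\|$ on finitely many fixed multiples of that term. Q.E.D.

We write $\Delta t_j=t_j-t_{j-1}$.

**Lemma 4.2.** *There are a dimension $d$ and four simple maps on $\mathbb Z^d$ with the following property. For every $\delta>0$ there are sequences $Y_j\in\mathbb Z^d$, $t_j\in\mathbb Z$ and $\sigma_j\in\mathcal O$ such that, for all large $j$:*

(i) *the four maps send $Y_j$ to $Y_{j+1}$, $Y_{j-1}$, $\sigma_j$ and $\Delta^2t_j$;*

(ii) *$|\Delta^2t_j|\le2$ and $1\le\|Y_j\|\le\delta\,\Delta t_j$;*

(iii) *the real numbers $\sigma_j$ are bounded, and the numbers $\varepsilon_j=\Delta^2(t_j+\sigma_j)$ are positive and tend to $0$;*

(iv) *$t_j\to\infty$ and $\Delta t_j\asymp t_j^{\,s/(r+2s-1)}$.*

**Proof of Lemma 4.2:** Put $W_\nu=\|F_\nu\|$ and $P_\nu=\|F_\nu^{-1}\|$. Let $C_0$ and $\Lambda$ be positive integers, of which only $\Lambda$ will depend on $\delta$. Divide the half-line $j\ge0$ into consecutive *epochs* $\nu=\nu_0,\nu_0+1,\dots$, with $\nu_0$ large, where epoch $\nu$ has length $\Lambda W_\nu^sP_\nu$.

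Let $G$ be the continuously differentiable function with $G(0)=G'(0)=0$ and $G''=2C_0/P_\nu$ in epoch $\nu$. Both $G$ and $G'$ are integers at the ends of the epochs. Put $t_j=\lfloor G(j)\rfloor$.

Within an epoch we omit the subscript $\nu$, and let $a$ be the distance of $j$ from its beginning. Write $F^{-1}=\sum_{b=1}^rN_b\omega_b$ and $N_0=1$. For $0\le b\le r$ divide with remainder,

$$C_0a^2N_b=P\,Q_b(a)+\rho_b(a),\qquad 0\le\rho_b(a)<P,$$

and define

$$\sigma_j=\sigma(a)=\sum_{b=1}^rQ_b(a)F\omega_b-Q_0(a)=\frac{\rho_0(a)}P-\sum_{b=1}^r\frac{\rho_b(a)}P\,F\omega_b . \tag{4.1}$$

The first expression shows that $\sigma_j\in\mathcal O$. The second shows that $\sigma_j$ is bounded as a real number, that $\|\sigma_j\|\le CW$, and that $\sigma(a)$ has period $P$.

Since $t_j=G(j)-\rho_0(a)/P$, we have $|t_j+\sigma_j-G(j)|\le CF$. Also $\Delta^2G(j)\asymp C_0F$. The constants here do not depend on $C_0$, and the estimates hold across the ends of epochs because $F_{\nu+1}\asymp F_\nu$. We fix $C_0$ so large that (iii) follows. For large $j$ we have $0<\Delta^2G(j)<1$, and so $|\Delta^2t_j|\le2$.

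By Lemma 4.1 the $W_\nu$ grow geometrically, and consecutive ones are comparable. Hence in epoch $\nu>\nu_0$

$$\Delta t_j\asymp\Lambda W_\nu^{\,s},\qquad t_j\asymp\Lambda^2W_\nu^{\,2s+r-1}, \tag{4.2}$$

with constants independent of $\Lambda$. This proves (iv).

It remains to define $Y_j$. Integers of size $O(W^{r-1}+W^s)$ will be stored as $r+s$ digits in base $W$, the leading digit being $0$ or $-1$ according to the sign. Addition, subtraction, multiplication by a fixed integer and comparison are simple functions of the digits and $W$, because the carries are bounded. So is division with remainder when the quotient is bounded.

For $i\le\nu$, let the *record* $Z(i,\nu)$ consist of $i$, $F_i$, and the coordinates of $F_i^{-1}$ written in base $W_\nu$. By Lemma 4.1, changing $i$ by $\pm1$ in a record is a simple operation. The vector $Y_j$ lists:

1. $\Lambda$, $\nu$ and $F_\nu$;
2. the numbers $0\le a_1<P$, $0\le a_2<W^s$ and $0\le a_3<\Lambda$ for which $a=a_1+P(a_2+W^sa_3)$, the first two in base $W$;
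3. the records $Z(\nu,\nu)$, $\;Z(\min(a+1,\nu+1),\nu+1)$ and $Z(\max(\nu-1-a,1),\nu-1)$;
4. the remainders $\rho_b(a)$ and $\rho_b(a-1)$ in base $W$, and the elements $\sigma(a)$ and $\sigma(a-1)$.

At $a=0$, item 4 uses the formulas of the present epoch with argument $-1$. The second record prepares the constants of the next epoch, and the third reversibly erases those of the last.

For large $\nu$ we have $\|Y_j\|\le CW_\nu$, with $C$ independent of $\Lambda$. So (4.2) gives (ii) when $\Lambda$ is large enough.

We now check (i). The bases $W_\nu$ and $W_{\nu\pm1}$ are simple functions of item 1, and the first record supplies the $N_b$ and $P$. Inside an epoch, items 2 and 3 are moved forward or backward by simple operations. For item 4 we have

$$\rho_b(a+1)-2\rho_b(a)+\rho_b(a-1)=2C_0N_b-n_bP,$$

$$\sigma(a+1)-2\sigma(a)+\sigma(a-1)=\sum_{b=1}^rn_bF\omega_b-n_0,$$

where $n_b=Q_b(a+1)-2Q_b(a)+Q_b(a-1)$. The $n_b$ are bounded, since $|N_b|\le P$. Read in either direction, the first equation is a division with bounded quotient which yields $n_b$ and the missing remainder. The second then yields the missing value of $\sigma$.

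Moreover $n_0=\Delta^2t_{j+1}$. This is true at $a=0$ also, where both sides vanish once $P_{\nu-1}$ and $P_\nu$ exceed $C_0$.

At the last point of epoch $\nu$ the records are $Z(\nu,\nu)$, $Z(\nu+1,\nu+1)$, $Z(1,\nu-1)$. At the next point they are $Z(\nu+1,\nu+1)$, $Z(1,\nu+2)$, $Z(\nu,\nu)$. Given item 1, each list is a simple function of the other. By periodicity, item 4 at these two points involves only the arguments $0,-1,-2$. For these the quotients $Q_b$ are bounded, so item 4 is a simple function of item 1 and the first record. The same is true of item 2.

Thus the passage between epochs is simple in both directions. None of the maps depends on $\Lambda$, which is only an entry of $Y_j$. Q.E.D.

## § 5. One instruction in ten layers

We describe strategies by vectors in a space with a skew form. This is the Hamiltonian view of fictitious play, for which see van Strien [8].

Let $z$ range over a direct sum of planes, each with coordinates $(q,p)$. One plane is called the *timer*. Define

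$$[v,z]=\sum_{\text{planes}}\pm\,\bigl(q(z)\,p(v)-p(z)\,q(v)\bigr),$$

with the minus sign for the timer only. A strategy $g$ is given by a vector $v_g$ and a number $b_g$. Playing it adds $v_g$ to $z$, and its *local score* is $[v_g,z]+b_g$.

An *instruction* $(\alpha,\beta,w,\kappa)$ consists of two distinct planes $\alpha,\beta$ other than the timer, a vector $w$ with no component in these three planes, and a number $\kappa$. We attach to it ten sets of strategies, called *layers*.

Let $e$ be the unit $q$-vector of the timer. For $u\in\mathbb R^2$, let $u^\pm$ have component $u$ in the timer and $\pm u$ in $\alpha$. Put

$$u_2=(-1,1),\quad u_3=u_4=(0,-\tfrac12),\quad u_5=u_6=(\tfrac12,0),\quad u_7=u_8=(0,\tfrac12),\quad u_9=(-1,-1).$$

Let $d_0$ and $d_1$ be the unit $q$- and $p$-vectors of $\beta$, and put $d_2=-d_0$, $d_3=-d_1$, $d_4=d_0+w$. Then $[d_{a+1},d_a]=1$ for $a=0,1,2,3$. The vectors $v_g$ are shown in the following table.

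| Layer | Early strategies | Unmarked strategies | Late strategies |
|---|---|---|---|
| 1 | | $e/2$ | |
| 2 | $-e$ | | $u_2^+,\ u_2^-$ |
| 3 | | $u_3^+-d_0/2,\ \ u_3^-$ | |
| 4 | $u_4^++d_0$ | $u_4^-$ | $u_4^++d_1$ |
| 5 | $u_5^+-d_1$ | $u_5^-$ | $u_5^+-d_2$ |
| 6 | $u_6^++d_2$ | $u_6^-$ | $u_6^++d_3$ |
| 7 | $u_7^+-d_3$ | $u_7^-$ | $u_7^+-d_4$ |
| 8 | | $u_8^++d_4/2,\ \ u_8^-$ | |
| 9 | $u_9^+,\ u_9^-$ | | $-e$ |
| 10 | | $e/2$ | |

We take $b_g=\kappa$ for $u_7^+-d_4$, $\;b_g=-\kappa/2$ for $u_8^++d_4/2$, and $b_g=0$ otherwise.

**Lemma 5.1.** *Let $R$ be a positive integer. Suppose that $z$ has components $(0,0)$ in the timer, $(q_\alpha,0)$ in $\alpha$ and $(q_\beta,0)$ in $\beta$, where $q_\alpha\ne0$ and $q_\beta$ are integers. Suppose that $|q_\alpha|$, $|q_\beta|$ and $|[w,z]-\kappa|$ are at most $R/4$, and that $[w,z]=\kappa$ if $q_\alpha>0$. Then the layers can be played in order, with $2R$ plays in each, so that:*

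(a) *At every moment of a layer, including its beginning and its end, a strategy of that layer has local score $0$ if it has just been played or is about to be played. Otherwise its local score is at most $-1$.*

(b) *The net effect is to change the sign of $q_\alpha$ and, if $q_\alpha$ was positive, to add $q_\beta w$ to $z$.*

(c) *Each layer consists of one unmarked run, or of an early run followed by a late run. In all, there are as many early plays as late ones.*

**Proof of Lemma 5.1:** Let $\zeta=(\zeta_1,\zeta_2)$ and $\xi$ be the current components in the timer and in $\alpha$. Then

$$[e,z]=\zeta_2,\qquad [u^\pm,z]=\det(\pm\xi-\zeta,\,u). \tag{5.1}$$

Write $q_\alpha=\iota\gamma$, with $\gamma>0$ and $\iota=\pm1$. Of the strategies carrying a sign, we use only those of sign $\iota$. Within a layer, let the time $\tau$ run from $-R$ to $R$.

Layer 1 brings $\zeta$ to $(R,0)$. In layer 2 we play $-e$ until $\tau=-\gamma$. Meanwhile $\zeta=(-\tau,0)$, and $u_2^\pm$ has local score $\tau\pm q_\alpha$. At $\tau=-\gamma$ we have $\zeta=\iota\xi$, and this equality persists while strategies of sign $\iota$ are played. During that time (5.1) gives

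$$[u^{\iota},z]=0,\qquad [u^{-\iota},z]=-2\det(\zeta,u). \tag{5.2}$$

In the rest of layer 2, $\zeta=(-\tau,\tau+\gamma)$. So $-e$ has local score $-(\tau+\gamma)$, and $u_2^{-\iota}$ has $-2\gamma$.

In layers 3 to 8, $\zeta$ passes along three sides of a square:

$$(-R,\gamma+R)\to(-R,\gamma-R)\to(R,\gamma-R)\to(R,\gamma+R).$$

Here the second quantity in (5.2) is at most $-(R-\gamma)\le-3R/4$.

**Case I: $q_\alpha<0$.** Only $\zeta$ and $\xi$ move. The terms involving the $d_a$ and $b_g$ contribute at most $R/4$ to a local score. So (a) holds in layers 3 to 8.

**Case II: $q_\alpha>0$.** Outside the timer and $\alpha$, write the initial state as $z_0+q_\beta d_0$. We keep this part of the state in the form $z_0+\lambda d_a$.

In layer 3, $\lambda$ falls from $q_\beta$ to $q_\beta-R$. In layers 4 to 7 it goes back and forth between $q_\beta-R$ and $q_\beta+R$. Each time it passes $0$ we change from the early strategy to the late one, and $a$ increases by 1. In layer 8 it returns to $q_\beta$. The final state is $z_0+q_\beta d_4$, so $q_\beta w$ has been added.

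We have $[d_a,z_0]=0$ for $a\le3$, while $[d_4,z_0]=\kappa$ is cancelled by $b_g$. Since $[d_{a+1},d_a]=1$, the strategy in use has local score $0$. The other strategy of sign $+$ in its layer, if there is one, has local score $-|\lambda|$. So (a) holds in layers 3 to 8 in this case also.

In layer 9 we play $u_9^\iota$ until $\tau=\gamma$. Meanwhile $\zeta=(-\tau,\gamma-\tau)$, so $-e$ has local score $\tau-\gamma$ and $u_9^{-\iota}$ has $-2\gamma$. Afterwards we play $-e$. Then $\xi=(-q_\alpha,0)$ and $\zeta=(-\tau,0)$, and $u_9^\pm$ has local score $\pm q_\alpha-\tau$. Layer 10 returns the timer to the origin. This proves (a) and (b).

The excess of late over early plays is $2\gamma$ in layer 2 and $-2\gamma$ in layer 9. In Case II it is alternately $2q_\beta$ and $-2q_\beta$ in layers 4 to 7. This proves (c). Q.E.D.

We shall also need the following positive *weights*. In layers 1 and 10 the strategy has weight 1. In layers 2 and 9, $-e$ has weight $1/2$ and the other two have $1/4$. In layers 3 to 8 the strategy of sign $-$ has weight $1/2$, and those of sign $+$ share the other half equally. Each layer has total weight 1, and its early and late strategies have equal total weight. The table shows that

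$$\sum_g \text{weight}(g)\,v_g=0 . \tag{5.3}$$

## § 6. Proof of Theorem 2

We prescribe an infinite sequence of plays, and then show that it is a learning process. The plays are divided into *blocks*, indexed by the large integers $j$. Each block consists of $B$ layers, and each layer of block $j$ lasts $2R_j$ plays, where

$$R_j=t_j-t_{j-3}$$

and the sequences are those of Lemma 4.2. Blocks $j$ and $j+3$ use the same layers, so the game has $3B$ layers in cyclic order. The constants will be chosen in this order: $B$, a large integer $M$, the number $\delta$, and the first block.

### The planes

Besides the timer there are *registers* and nine *accumulators*. Between instructions a register has $p=0$ and holds an integer $q$. Two registers hold the constants $1$ and $M$. At the beginning of block $j$, another $d$ registers hold $MY_j$, and the rest hold $0$.

The accumulators form three banks of three, numbered modulo 3. During blocks $j$ and $j+1$, bank $j$ is to have the $q$-coordinates

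$$q^1_j=M(\sigma_j+2\sigma_{j-1}+\sigma_{j-2}),\qquad q^2_j=-2M(\Delta^2t_j+\Delta^2t_{j-1}),\qquad q^3_j=M\varepsilon_j . \tag{6.1}$$

Its $p$-coordinates are to be zero at the beginning of block $j$. Let $\pi^1_j,\pi^2_j,\pi^3_j$ be its unit $p$-vectors.

For a strategy $g$ in the $i$-th layer of block $j$, put $c_g=i-\frac{B+1}2+\theta_g$. Here $\theta_g$ is $-\frac14$, $0$ or $\frac14$ according as $g$ is early, unmarked or late. From now on a play of $g$ adds to $z$ the vector

$$\hat v_g=v_g+(B-1)(\pi^1_j-\pi^1_{j-1})+\Bigl(i-\frac{B+1}2\Bigr)\pi^2_j+c_g\pi^3_j . \tag{6.2}$$

The instructions of block $j$ will not involve banks $j$ and $j-1$. So the added terms do not disturb the local scores in Lemma 5.1.

By Lemma 5.1(c), the last two terms of (6.2) sum to zero over the block. After blocks $j$ and $j+1$, the only $p$-coordinate of bank $j$ that can be nonzero is therefore the first, and it equals

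$$2B(B-1)(R_j-R_{j+1}). \tag{6.3}$$

By Lemma 4.2(ii) this takes only finitely many values.

### The instructions of a block

The instruction $(\alpha,\beta,w,\kappa)$ followed by $(\alpha,\beta,0,0)$ restores $q_\alpha$, and has the effect "if $q_\alpha>0$, add $q_\beta w$." Taking for $\alpha$ a constant register other than $\beta$ makes the addition unconditional. When $w$ changes only the contents of registers, we take $\kappa=0$.

If some registers hold $MY$, we can use any simple function $f$ of $Y$ as follows.

- For each test $\varphi\ge0$, load $M(2\varphi(Y)+1)$ into a spare register, and use it to set a flag to $M$ or leave it at $0$.
- For each possible pattern of outcomes, load $M(1-2N)$ into another register, where $N$ is the number of flags that disagree with the pattern. This is nonzero, and positive only for the true pattern.
- Using these registers as tests, add the terms of the formula belonging to each pattern.
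- Clear the spare registers by undoing the first two steps in reverse order.

In this way $Mf(Y)$ can be added to other registers. If $f$ has values in $\mathcal O$, it can also be added as a real number to an accumulator, with the $\omega_b$ entering as coefficients in the vectors $w$. The data $w$ and $\kappa$ may depend on the pattern. (This way of erasing intermediate results, and step 4 below, are the usual devices of reversible computation [9].)

By Lemma 4.2(i), all the quantities needed in the following steps are obtained from simple functions of $Y_j$. At the beginning of block $j$, bank $j+1$ still has the values (6.1) and (6.3) of index $j-2$. The block does the following.

1. It subtracts the three old $q$-values from this bank. We include tests which determine $R_{j-2}-R_{j-1}$. The pattern then determines (6.3), and hence $[w,z]$, which we take as $\kappa$. For the false patterns $[w,z]-\kappa$ is bounded.
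2. With the same tests, it subtracts (6.3) from the first $p$-coordinate, using for $\beta$ the register that holds $1$. Here $[w,z]=0$, because the $q$-coordinate is now zero.
3. It loads the values (6.1) of index $j+1$. Again $[w,z]=0$.
4. It adds $MY_{j+1}$ to $d$ empty registers. It clears the old ones by subtracting $MY_j$, computed from $Y_{j+1}$. It then moves $MY_{j+1}$ back into them.

The number of instructions does not depend on $B$, $M$ or $\delta$. We define $B$ to be ten times this number. All the vectors $\hat v_g$ and numbers $b_g$ are then fixed. They are defined over $K$ and do not depend on $M$ or $\delta$.

Between instructions, every $q$-coordinate has modulus at most $CM\|Y_j\|\le CM\delta R_j$. Given $M$, we choose $\delta$ so that this is at most $R_j/4$. Then for large $j$ Lemma 5.1 applies to every instruction, and the sequence of plays is defined by induction. Throughout block $j$ all coordinates of $z$ are $O(R_j)$. So for all strategies $g,h$,

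$$|[\hat v_g,z]+b_g|\le C_1R_j,\qquad |[\hat v_g,\hat v_h]|\le C_1, \tag{6.4}$$

where $C_1$ does not depend on $M$. We fix $M>2C_1+1$.

### The payoff matrix

Let $l_g\in\mathbb Z/3B$ be the layer of $g$. Let $\chi(l)$ be $1$ for $l=1,\dots,B-1$, $-1$ for $l=-1,\dots,-(B-1)$, and $0$ otherwise. Define

$$a_{gh}=M\chi(l_g-l_h)+[\hat v_g,\hat v_h]. \tag{6.5}$$

This is a skew-symmetric matrix over $K$.

Give the strategies the weights of § 5. Every layer has weight 1 and $\sum_l\chi(l)=0$. By (5.3) and (6.2), the weighted sum of all the $\hat v_g$ is zero. Hence $A$ annihilates the vector of weights, which after normalization is a completely mixed equilibrium strategy for both players.

If $h$ lies in the layer after that of $g$, then

$$a_{hg}=-a_{gh}\ge M-C_1>1 . \tag{6.6}$$

The value of the game is zero, so there is no pure equilibrium.

Let $X_l$ count the plays in layer $l$, starting from values such that $X_l=2t_j$ when that layer has been completed in block $j$. Define

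$$T_l=\sum_{l'}\chi(l-l')X_{l'},\qquad S_g=MT_{l_g}+[\hat v_g,z]+b_g .$$

A play of $h$ adds $a_{gh}$ to $S_g$. We take for $V(0)=U(0)$ the vector $S$ at the beginning of a sufficiently late block. As long as both players follow the prescribed sequence, $V=U=S$. It remains to show that the strategy prescribed next always has the strictly largest score $S_g$.

### The scores

During the $i$-th layer $l$ of block $j$,

$$\begin{aligned}T_l&=2(i-1)(t_j-t_{j-2})+2(B-i)(t_{j-1}-t_{j-3})\\&=(B-1)(\Delta t_j+2\Delta t_{j-1}+\Delta t_{j-2})+2\Bigl(i-\frac{B+1}2\Bigr)(\Delta^2t_j+\Delta^2t_{j-1}).\end{aligned}$$

Put $\Theta_j=t_j+\sigma_j$ and $E_j=\Delta\Theta_j+2\Delta\Theta_{j-1}+\Delta\Theta_{j-2}$. From (6.1) and (6.2) we obtain, for every $g$ in this layer and at every moment of it,

$$S_g=M\bigl((B-1)E_j+c_g\varepsilon_j\bigr)+\text{local score of }g . \tag{6.7}$$

During a run of $g$ the local score is zero, and we call the first term the *height* of the run.

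Within a block, $c_g$ increases from each run to the next. From the last run of block $j$ to the first run of block $j+1$, the height increases by

$$M(B-1)\Bigl(E_{j+1}-E_j-\frac{\varepsilon_{j+1}+\varepsilon_j}2\Bigr)=M(B-1)\Bigl(\frac{\varepsilon_{j+1}}2+\frac{3\varepsilon_j}2+\varepsilon_{j-1}\Bigr).$$

So by Lemma 4.2(iii) the heights increase strictly, by amounts which tend to zero. These amounts are the overshoots of the process. We begin so late that they, and $M\varepsilon_j$, are less than $1/2$.

Now let $g$ be about to be played, and let $h\ne g$.

**Case I: $h$ is in the same layer.** If $h$ has just been played, $S_h$ is the height of the preceding run. Otherwise (6.7) and Lemma 5.1(a) give $S_h\le S_g+M\varepsilon_j/2-1$. Either way $S_h<S_g$. The same estimate shows that, at the end of a layer, the strategy played last has the largest score in that layer.

**Case II: $h$ is in the preceding layer.** When that layer ended, $S_h$ was at most the height of its last run, which is less than $S_g$. By (6.6), $S_h$ has not increased since then.

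**Case III: $h$ is in the following layer.** When that layer begins, $S_h$ will be at most the height of its first run, which is less than $S_g+1$. At least one play remains before then, and by (6.6) each raises $S_h$ by more than 1. So at present $S_h<S_g$.

**Case IV: $h$ is in any other layer.** Number the present layer $0$, write $R=R_j$, and suppose that $f$ of its $2R$ plays have been made. Since $|\Delta^2t_j|\le2$, the quantity $X_l-X_{l-B}-2R/3$ equals, up to a bounded error,

$$f-2R\ \ (l=0),\qquad -2R\ \ (0<l<B),\qquad -f\ \ (l=B),\qquad 0\ \ (B<l<3B).$$

Also $T_{l+1}-T_l=(X_{l+1}-X_{l+1-B})-(X_{l+B}-X_l)$. Up to bounded errors we therefore have the following table.

| $l$ | $0$ | $1,\dots,B-2$ | $B-1$ | $B,\dots,2B-1$ | $2B$ | $2B+1,\dots,3B-2$ | $3B-1$ |
|---|---|---|---|---|---|---|---|
| $T_{l+1}-T_l$ | $f-2R$ | $-2R$ | $-f$ | $0$ | $2R-f$ | $2R$ | $f$ |

Hence $T_l\le T_0-2R+O(1)\le T_0-R$ for $l\ne0,\pm1$ and large $j$. By (6.4), $S_g-S_h\ge(M-2C_1)R>0$.

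Thus the prescribed sequence, played by both players, is a tie-free learning process.

Finally, let play $k$ lie in block $j$. Summing the lengths $2BR_j$ of the blocks gives $k\asymp t_j$. Since $\sigma_j$ and $\Delta^2t_j$ are bounded, $E_j=4\Delta t_j+O(1)$. By (3.1), (6.7) and Lemma 4.2(iv),

$$kD(k)=8M(B-1)\,\Delta t_j+O(1)\asymp k^{\,s/(r+2s-1)} .$$

This is (2.1). Q.E.D.
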